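# Regularized Posteriors with an Estimated Covariance: a Sharp Threshold and Convergence to a Power of the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Florens and Simoni estimate a density by combining a Gaussian prior with a Gaussian approximation to the empirical distribution function, after adding a Tikhonov parameter $\alpha_n\to0$ to the covariance operator. In their implementation this operator is estimated from the same sample. We ask how small $\alpha_n$ may then be, and what the posterior learns when $\alpha_n$ is too small.

Let the true density $p$ be continuous, positive and nonconstant on $[0,1]$. Let the prior have full support and a Reproducing Kernel Hilbert Space embedded in $H^s$, $s>1/2$. If $p$ minus the prior mean lies in that Hilbert space, the posterior is consistent in $L^2$ if and only if $n^3\alpha_n\to\infty$. For $n^{-2-2s+\varepsilon}\le\alpha_n=o(n^{-3})$, it concentrates at the normalized *square* of the true density, $p^2/\int p^2$. The exponent $2+2s$ cannot be improved.

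We prove these results on $[0,1]^d$ for moment functions of integer Sobolev order $m>d/2$. The threshold is then $n^{-1-2m/d}$ and the limit is proportional to $p^{2m/d}$. We also identify the limit at the threshold, and we treat covariances computed from an independent sample and parametric models.

JEL codes: C11, C13, C14.
Keywords: Regularized Posterior, Empirical Covariance Operator, Posterior Inconsistency, Continuum of Moments, Stochastic Homogenization.

## 1 Introduction

The density $x$ of a sample $\xi_1,\dots,\xi_n$ can be recovered from the functional equation

$$\hat Y=Kx+U,\tag{1}$$

where $\hat Y$ is the empirical distribution function, $K$ is integration and $U$ is the sampling error. This is the first example of Florens and Simoni [6]. They treat $U$ as Gaussian with covariance $\Sigma_n$ and give $x$ a Gaussian prior with mean $x_0$ and covariance $\Omega_0$. In the conjugate formulas they invert $\alpha_nI+\Sigma_n+K\Omega_0K^*$, and they call the result the *regularized posterior distribution*. They prove consistency for known $\Sigma_n$, under a regularity condition, when $\alpha_n\to0$ and $n\alpha_n^{3/2}\to\infty$.

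In this example, however, $\Sigma_n$ depends on the unknown density, and Section 7.2 of [6] estimates it from the sample. The empirical covariance has rank less than $n$, so that $\alpha_n$ acquires a second role. It is the only noise variance assigned to infinitely many directions, and these directions depend on the data. This paper determines how much regularization that role requires and what happens with less.

To describe the answer, let $p$ be a positive, nonconstant density on $[0,1]$. Suppose that the Reproducing Kernel Hilbert Space of the prior is $H^s$, $s>1/2$, and that it contains $x_0$ and $p$. For $\alpha_n=cn^{-a}$ we obtain four regimes.

| Exponent | Behavior of the posterior in $L^2$ |
|---|---|
| $0<a<3$ | It concentrates at $p$. |
| $a=3$ | It concentrates at a density different from $p$, determined by $p$ and $c$. |
| $3<a<2+2s$ | It concentrates at $p^2/\int p^2$. |
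| $a>2+2s$ | The norm of its mean diverges. |

Insufficient regularization is normally associated with the instability seen in the last row. In the two middle rows the posterior is stable and converges to a continuous probability density that does not depend on the prior, but this density is the wrong one.

The square has an informal explanation. The range of the empirical covariance consists of step functions with jumps at the observations. When $\alpha_n$ is very small, discrepancies of this form cost comparatively little, and the criterion mainly measures the distance from $Kx$ to such step functions. If $\Delta_i$ are the spacings of the sample, the squared distance is approximately

$$\frac1{12}\sum_i x(\xi_{(i)})^2\Delta_i^3\approx\frac1{2n^2}\int\frac{x^2}{p^2}.$$

Among functions with integral one, the right side is smallest for $x\propto p^2$. Our proofs do not use spacings. They apply in every dimension $d$ to moment functions of integer order $m>d/2$, including a suitably weighted empirical characteristic function, and the square becomes the power $2m/d$.

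Earlier work on regularized covariance operators gives sufficient conditions for good behavior. Carrasco and Florens (2000) [3] allow an estimated operator in GMM with a continuum of moments, provided the regularization vanishes slowly enough. Hagrass, Sriperumbudur and Li (2024) [8] use a criterion of the same type for testing, together with sample splitting. Florens and Simoni (2021) [7] use the sampling model (1) for moment conditions, with a covariance that is known in the analysis and estimated in practice.

It is also well known that weights estimated from the same data create bias. See Altonji and Segal (1996) [2] and Newey and Smith (2004) [12] for moment estimators, and Humphrey, Liu and Buote (2009) [10] for chi-square fits to histograms. Han and Phillips (2006) [9] show that sampling noise can change the limit of a GMM criterion with many moments. We know of no earlier result that gives a necessary and sufficient condition on $\alpha_n$ in the present problem, or that identifies the limit when the condition fails.

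Several ideas in the proofs come from elsewhere. The local sampling inequality, and its use on cubes adapted to the sample, follow Wendland (2005) [15] and Krieg and Sonnleitner (2020) [11]. The latter obtain the order of the quadrature error for random nodes, whereas we need its exact first-order behavior in a penalized problem. For deterministic designs on an interval, functionals such as $\int x^2/p^2$ go back to Sacks and Ylvisaker (1966) [14]. Cell problems and cut-off arguments are standard in stochastic homogenization, see Dal Maso and Modica (1986) [4]. Pauwels, Bach and Vert (2018) [13] obtain a different power of the density for leverage scores of the population covariance.

Section 2 presents the model, and Section 3 computes the limit of the criterion. Section 4 contains the main theorems. Sections 5 and 6 consider a covariance computed from an independent sample and a parametric model. The longer proofs are in the Appendix.

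## 2 The Model

Let $D=[0,1]^d$, $\mathcal X=L^2(D)$ and $\mathcal X_1=\{x\in\mathcal X:\int x=1\}$. Let $\mathcal Y$ be a real separable Hilbert space. The norms of $\mathcal X$ and $\mathcal Y$ are both written $\|\cdot\|$. For a cube $B$ we put

$$|u|_{j,B}^2=\sum_{|\beta|=j}\frac{j!}{\beta!}\int_B(\partial^\beta u)^2,$$

and we omit $B$ when $B=D$. The space $H_0^m(B)$ is the closure in $H^m(B)$ of the smooth functions supported in the interior of $B$. We use the usual embedding, Poincaré and interpolation inequalities on cubes [1]. Constants $C,c>0$ do not depend on $n$.

**Assumption 1** *The observations are i.i.d. with law $P$, whose density $p$ is continuous and strictly positive on $D$.*

We write $P_n$ for the empirical measure and $P_nu$ for $\int u\,dP_n$. Given a continuous moment function $g:D\to\mathcal Y$, let $K\nu=\int g\,d\nu$ for a finite signed measure $\nu$, and identify $x\in\mathcal X$ with $x(t)dt$. The statistic and its estimated covariance are

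$$\hat Y=KP_n,\qquad \hat\Sigma_n=\frac1{n^2}\sum_{i=1}^n(g(\xi_i)-\hat Y)\otimes(g(\xi_i)-\hat Y).\tag{2}$$

The adjoint of $K:\mathcal X\to\mathcal Y$ is $K^*\psi=\langle g(\cdot),\psi\rangle$. Let $\mathcal G$ be its range, with norm $\|\phi\|_{\mathcal G}=\min\{\|\psi\|:K^*\psi=\phi\}$.

**Assumption 2** *For an integer $m>d/2$, we have $H_0^m(D)\subset\mathcal G\subset H^m(D)$ and*

$$|\phi|_m\le\|\phi\|_{\mathcal G}\quad(\phi\in\mathcal G),\qquad \|\phi\|_{\mathcal G}^2\le|\phi|_m^2+C\|\phi\|_{H^{m-1}}^2\quad(\phi\in H_0^m(D)).$$

*If $d\ge2$, the constant functions belong to $\mathcal G$.*

The prior is a fixed Gaussian measure on $\mathcal X$ with mean $x_0$ and trace-class covariance $\Omega_0$. Its Reproducing Kernel Hilbert Space $\mathcal H$ is the range of $\Omega_0^{1/2}$, with the usual norm.

**Assumption 3** *The set $(x_0+\mathcal H)\cap\mathcal X_1$ is dense in $\mathcal X_1$.*

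This holds whenever $\Omega_0$ is injective, as in [6]. It still holds after conditioning such a prior on $\int x=1$. Some results also require a smooth prior.

**Assumption 4** *The space $\mathcal H$ is continuously embedded in $H^s(D)$ for some $s>d/2$.*

### 2.1 The Regularized Posterior Distribution

Throughout the paper $\alpha_n>0$ is deterministic and tends to zero. We set

$$\gamma=\frac{2m}{d}>1,\qquad v_n=\frac1{n^{1+\gamma}\alpha_n}.$$

The regularized posterior $\mu_n$ is the Gaussian measure with mean $\hat x$ and covariance $V$, where

$$A=\Omega_0K^*(\alpha_nI+\hat\Sigma_n+K\Omega_0K^*)^{-1},\quad \hat x=x_0+A(\hat Y-Kx_0),\quad V=\Omega_0-AK\Omega_0.\tag{3}$$

Put $W=(\alpha_nI+\hat\Sigma_n)^{-1}$ and $\|y\|_n^2=\langle Wy,y\rangle$. By the usual conjugate algebra,

$$V=\Omega_0^{1/2}(I+\Omega_0^{1/2}K^*WK\Omega_0^{1/2})^{-1}\Omega_0^{1/2},$$

and $\hat x$ is the minimizer over $x_0+\mathcal H$ of

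$$J(x)=\|Kx-\hat Y\|_n^2+\|x-x_0\|_{\mathcal H}^2.\tag{4}$$

**Definition 1** *The posterior concentrates at $q\in\mathcal X$ if $\mu_n\{x:\|x-q\|>\eta\}\to0$ in probability for every $\eta>0$. It is consistent if it concentrates at $p$.*

**Lemma 1** *Under Assumption 2, $\operatorname{tr}V\to0$ uniformly over samples.*

**Proof:** The operator $K$ is injective on $\mathcal X$ because $\mathcal G$ is dense. Hence $M=\Omega_0^{1/2}K^*K\Omega_0^{1/2}$ has the same null space as $\Omega_0$. With $\epsilon_n=\alpha_n+\sup\|g\|^2/n$ we have $V\le\Omega_0^{1/2}(I+M/\epsilon_n)^{-1}\Omega_0^{1/2}$. The middle factor converges strongly to the projection on that null space. Compute the trace in an eigenbasis of $\Omega_0$ and apply dominated convergence. ∎

Thus the posterior concentrates at $q$ if and only if $\|\hat x-q\|\to0$ in probability.

When $1/b$ is an integer, let $S_b$ denote averaging over the cubes of the regular grid of side $b$. For every $\epsilon>0$,

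$$\|z-S_bz\|\le\epsilon\|z\|+C_\epsilon b^s\|z\|_{H^s}.\tag{5}$$

Indeed, with $\sigma=\min(s,1)$ the left side is at most $Cb^\sigma\|z\|_{H^\sigma}\le C\|z\|^{1-\sigma/s}(b^s\|z\|_{H^s})^{\sigma/s}$, and Young's inequality applies.

### 2.2 Examples

**Example 1: Distribution function.** Let $d=1$, $\mathcal Y=L^2[0,1]$ and $g(\xi)(t)=1\{\xi\le t\}$. Then $\hat Y=\hat F_n$, and $n\hat\Sigma_n$ has kernel $\hat F_n(t\wedge t')-\hat F_n(t)\hat F_n(t')$. Here $\mathcal G=\{\phi\in H^1:\phi(1)=0\}$ and $\|\phi\|_{\mathcal G}=\|\phi'\|$. Assumption 2 holds with $m=1$, so $\gamma=2$.

**Example 2: Integrated distribution functions.** In the same space take $g(\xi)(t)=(t-\xi)_+^{m-1}/(m-1)!$, $m\ge2$. Then $\mathcal G$ consists of the $\phi\in H^m$ whose derivatives of order less than $m$ vanish at $1$, and $\|\phi\|_{\mathcal G}=|\phi|_m$. Hence $\gamma=2m$.

**Example 3: Characteristic function.** Let $g(\xi)(\omega)=e^{i\omega\cdot\xi}$ in the complex $L^2$ space with weight $(2\pi)^{-d}(1+|\omega|^2)^{-m}$, regarded as a real Hilbert space. Then $\langle g(t),g(t')\rangle$ is the reproducing kernel of $H^m(\mathbb R^d)$ with squared norm $\sum_j\binom mj|u|_{j,\mathbb R^d}^2$. So $\mathcal G=H^m(D)$ with the norm of the minimal extension. Assumption 2 holds, its upper bound being obtained by extension by zero.

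## 3 Limit of the Criterion

Assumptions 1 and 2 are in force from now on.

### 3.1 Variational form

We start from

$$\|y\|_n^2=\sup_\psi\{2\langle y,\psi\rangle-\alpha_n\|\psi\|^2-\langle\hat\Sigma_n\psi,\psi\rangle\},\qquad\langle\hat\Sigma_n\psi,\psi\rangle=\frac1n\min_{\ell\in\mathbb R}P_n(K^*\psi-\ell)^2.$$

Replacing $\psi$ by $nv_n\psi$ gives

$$\frac{\|K\nu\|_n^2}{nv_n}=\sup_{\phi\in\mathcal G,\ \ell\in\mathbb R}\Big\{2\int\phi\,d\nu-n^{-\gamma}\|\phi\|_{\mathcal G}^2-v_nP_n(\phi-\ell)^2\Big\}.\tag{6}$$

Since $\sup_\ell\{-2\ell-v_n(P_n\phi-\ell)^2\}=-2P_n\phi+1/v_n$, we also have

$$Q(x):=\frac{\|Kx-\hat Y\|_n^2+n}{nv_n}=\sup_{\phi\in\mathcal G,\ \ell\in\mathbb R}\Big\{2\Big(\int x\phi-\ell\Big)-n^{-\gamma}\|\phi\|_{\mathcal G}^2-v_nP_n(\phi-\ell)^2\Big\}.\tag{7}$$

The observations have disappeared from the linear term. They enter only through a penalty on the values of the test function. This cancellation occurs because $\hat Y$ and $\hat\Sigma_n$ come from the same sample.

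We compare $Q$ with two simpler quadratic forms, for which we need two nested grids. *Blocks* have side $h=1/\lfloor(n/\log^2n)^{1/d}\rfloor$. For a fixed $R>0$, *cells* have side $1/k$, where $k$ is the smallest multiple of $1/h$ that is at least $n^{1/d}/R$. Then $R_n:=n^{1/d}/k\le R$ and $R_n\to R$. The number of cells in a block is of order $\log^2n$. Let $\mathcal U_R$ be the space of functions whose restriction to each cell $B$ belongs to $H_0^m(B)$. Define

$$a(u)=n^{-\gamma}|u|_m^2+v_nP_nu^2,$$

$$E(x)=\sup_{u\in H^m(D)}\Big\{2\int xu-a(u)\Big\},\qquad E_R(x)=\sup_{u\in\mathcal U_R}\Big\{2\int xu-a(u)\Big\}.$$

Clearly $E_R\le E$. The square roots of these forms are the suprema of $\int xu$ under the constraint $a(u)\le1$, so they satisfy the triangle inequality.

**Lemma 2**

*(i) $Q\le E$ on $\mathcal X_1$.*

*(ii) For fixed $R$, both $Q(x)$ and $\|Kx\|_n^2/(nv_n)$ are at least $(1-o(1))E_R(x)$, uniformly in $x\in\mathcal X$. Moreover $E_R(x)^{1/2}\le C_0R^m\|x\|$, where $C_0$ depends only on $m$ and $d$.*

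*(iii) There is a sequence $\epsilon_n\to0$ such that, with probability tending to one, $|\int x-1|\le\epsilon_n(Q(x)^{1/2}+\|x\|)$ for all $x\in\mathcal X$.*

**Proof:** For (i), put $u=\phi-\ell$ in (7).

For (ii), the Poincaré inequality on each cell gives $\|u\|_{H^{m-1}}\le Ck^{-1}|u|_m$ and $\|u\|\le C_0k^{-m}|u|_m$ on $\mathcal U_R$. By the first bound, $\|u\|_{\mathcal G}^2\le(1+Ck^{-2})|u|_m^2$, and we take $\phi=u$, $\ell=0$ in (6) and (7). By the second, $\|u\|\le C_0R^ma(u)^{1/2}$.

For (iii), let $\chi\in\mathcal G$ equal one at all the observations. Taking $(\phi,\ell)$ proportional to $(\chi,1)$ in (7) yields

$$\Big|\int x-1\Big|\le n^{-\gamma/2}\|\chi\|_{\mathcal G}\,Q(x)^{1/2}+\|1-\chi\|\,\|x\|.$$

If $d\ge2$, take $\chi=1$. If $d=1$, take a smooth cut-off supported in $(0,1)$ and equal to one on $[w,1-w]$, with $w=1/(n\log n)$. This interval contains the whole sample with probability tending to one, and $n^{-\gamma}\|\chi\|_{\mathcal G}^2\le Cn^{-2m}w^{1-2m}\to0$. ∎

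### 3.2 The cell problem

Inside a cell the sample resembles a Poisson process. For a finite set $Z\subset D$ and $\kappa>0$, let

$$T(Z,\kappa)=\sup_{u\in H_0^m(D)}\Big\{2\int u-|u|_m^2-\kappa\sum_{z\in Z}u(z)^2\Big\}.$$

This is a convex, nonincreasing function of $\kappa$ with values in $[0,T_0]$, where $T_0\in(0,\infty)$ is the value for empty $Z$. We define $T(Z,\infty)$ as its limit. With $\Pi_\lambda$ a Poisson process of intensity $\lambda$ on $D$, set for $v\in(0,\infty]$

$$\Phi_R(v)=R^{2m}\,\mathbb E\,T(\Pi_{R^d},vR^{2m-d}),\qquad \tau_{v,R}(t)=p(t)^{-\gamma}\,\Phi_{Rp(t)^{1/d}}\big(vp(t)^{1-\gamma}\big).$$

The function $\tau_{v,R}$ is bounded. It is also bounded away from zero, because $\Phi_R(v)\ge R^{2m}e^{-R^d}T_0$.

**Lemma 3** *Let $v_n\to v\in(0,\infty]$ and fix $R$. There are random variables $\delta_n=o_P(1)$ such that, for all $x\in\mathcal X$,*

$$\Big|E_R(x)-\int\tau_{v,R}\,x^2\Big|\le\delta_n\|x\|^2+C_R\|x\|\,\|x-S_hx\|.\tag{8}$$

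The next result shows that the boundary conditions on the cells have a vanishing effect as $R$ grows, even when $v=\infty$.

**Proposition 1**

*(i) As $R\to\infty$, $\Phi_R$ converges to a continuous function $\Phi:(0,\infty]\to(0,\infty)$, which depends only on $m$ and $d$. The convergence is uniform on $[v_0,\infty]$ for every $v_0>0$.*

*(ii) Put $\tau_v=p^{-\gamma}\Phi(vp^{1-\gamma})$. If $v_n\to v\in(0,\infty]$, then $E(y)\to\int\tau_vy^2$ in probability for every fixed $y\in\mathcal X$.*

*(iii) The function $\Psi(v)=v\Phi(v)$ is strictly increasing on $(0,\infty)$, and $\Psi\ge1$.*

Both results are proved in the Appendix. Part (i) implies that $\tau_{v,R}\to\tau_v$ uniformly in $t\in D$ and $v\ge v_0$.

### 3.3 The limit density

Define

$$e_v=\Big(\int\tau_v^{-1}\Big)^{-1},\qquad q_v=\frac{e_v}{\tau_v}=e_v\,\frac{p^\gamma}{\Phi(vp^{1-\gamma})}.$$

Then $q_v$ is a continuous probability density, and

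$$\int\tau_v(x-q_v)^2=\int\tau_vx^2-2e_v\int x+e_v.\tag{9}$$

Hence $q_v$ is the unique minimizer of $\int\tau_vx^2$ on $\mathcal X_1$, and $e_v$ is the minimum. For $v=\infty$ the constant $\Phi(\infty)$ cancels, so that

$$q_\infty=\frac{p^\gamma}{\int p^\gamma}.$$

For finite $v$, the ratio $q_v/p$ is proportional to $1/\Psi(vp^{1-\gamma})$. By Proposition 1 (iii), this is a strictly increasing function of $p$, and $q_v\to p$ as $v\to0$. The family $q_v$ therefore joins $p$ to $p^\gamma/\int p^\gamma$. For each $v\in(0,\infty]$, we have $q_v=p$ only when $p$ is constant.

## 4 Asymptotic Analysis

We begin with the range in which estimating the covariance does no harm to consistency. The proof is in Appendix 7.4.

**Theorem 1** *Under Assumptions 1–4, suppose that $p-x_0\in\mathcal H$. If $n^{1+\gamma}\alpha_n\to\infty$, the posterior is consistent.*

Now let $v_n\to v\in(0,\infty]$. For a fixed $y\in(x_0+\mathcal H)\cap\mathcal X_1$, the inequality $J(\hat x)\le J(y)$ and Lemma 2 (i) give

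$$Q(\hat x)+\frac{\|\hat x-x_0\|_{\mathcal H}^2}{nv_n}\le E(y)+O(n^{-1}).$$

By Proposition 1, the right side converges to $\int\tau_vy^2$. Under Assumption 3 we can take $y$ arbitrarily close to $q_v$. Therefore

$$Q(\hat x)+\frac{\|\hat x-x_0\|_{\mathcal H}^2}{nv_n}\le e_v+o_P(1).\tag{10}$$

### 4.1 A result of posterior inconsistency

The converse of Theorem 1 needs no smoothness of the prior and no lower bound on $\alpha_n$.

**Theorem 2** *Under Assumptions 1–3, suppose that $p$ is not constant and that $\alpha_n\le Mn^{-1-\gamma}$. There is an $\eta>0$, depending only on $p$, $m$, $d$ and $M$, such that*

$$\mu_n\{x:\|x-p\|\le\eta\}\to0\quad\text{in probability.}$$

**Proof:** By Section 3.3, the continuous function $v\mapsto(\int\tau_vp^2)^{1/2}-e_v^{1/2}$ is positive on the compact set $[1/M,\infty]$. Let $2\Gamma$ be its minimum. Choose $R$ so that $(\int\tau_{v,R}\,p^2)^{1/2}\ge e_v^{1/2}+\Gamma$ on this set.

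By passing to subsequences we may assume that $v_n\to v\in[1/M,\infty]$. Lemma 3 gives $E_R(p)\to\int\tau_{v,R}\,p^2$, while (10) and Lemma 2 (ii) give $E_R(\hat x)\le e_v+o_P(1)$. Hence

$$C_0R^m\|\hat x-p\|\ge E_R(p)^{1/2}-E_R(\hat x)^{1/2}\ge\Gamma-o_P(1).$$

Take $\eta=\Gamma/(2C_0R^m)$ and apply Lemma 1. ∎

The same proof applies along any subsequence on which $n^{1+\gamma}\alpha_n$ is bounded. This gives the threshold.

**Corollary 1** *Under Assumptions 1–4, let $p$ be nonconstant with $p-x_0\in\mathcal H$. The posterior is consistent if and only if $n^{1+2m/d}\alpha_n\to\infty$.*

### 4.2 The limit of the posterior

To identify the limit, we need the prior to prevent $\hat x$ from oscillating at the scale of the blocks. This is ensured by the condition

$$\alpha_n\ge n^{-2(m+s)/d+\varepsilon}\quad\text{for some }\varepsilon>0\text{ and all large }n.\tag{11}$$

It is equivalent to $nv_n\le n^{2s/d-\varepsilon}$, and so it implies $nv_nh^{2s}\to0$. Since $s>d/2$, it holds automatically when $v_n$ is bounded.

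**Theorem 3** *Let Assumptions 1–4 hold.*

*(i) If $n^{1+\gamma}\alpha_n\to c\in(0,\infty)$, the posterior concentrates at $q_{1/c}$.*

*(ii) If $n^{1+\gamma}\alpha_n\to0$ and (11) holds, the posterior concentrates at $p^{2m/d}/\int p^{2m/d}$.*

Neither $p$ nor the limit is required to lie in $x_0+\mathcal H$.

**Proof:** In both cases $v_n\to v\in(0,\infty]$ and (11) holds. By (10), $\|\hat x-x_0\|_{H^s}^2=O_P(nv_n)$. Apply (5) to $\hat x-x_0$ and use $\|x_0-S_hx_0\|\to0$. This gives

$$\|\hat x-S_h\hat x\|=o_P(1)(1+\|\hat x\|).$$

For each fixed $R$, Lemma 2 (ii), (8) and (10) now yield

$$\int\tau_{v,R}\,\hat x^2\le e_v+o_P(1)(1+\|\hat x\|^2).$$

Since $\tau_{v,R}$ is bounded away from zero, $\|\hat x\|=O_P(1)$. Letting $R\to\infty$, we obtain $\int\tau_v\hat x^2\le e_v+o_P(1)$. Lemma 2 (iii) gives $\int\hat x\to1$ in probability. By (9), $\int\tau_v(\hat x-q_v)^2=o_P(1)$, and Lemma 1 concludes. ∎

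As an illustration, take the design of Section 7.2 of [6], with the standard normal density truncated to $[-3,3]$ and the operators left undiscretized. An affine change of variable reduces it to Example 1. The prior covariance kernel is proportional to $\exp\{-(t-t')^2\}$, so Assumption 4 holds for every $s$. By the Fourier description of $\mathcal H$, this space contains the restrictions of normal densities with variance above $1/4$. In particular it contains $p$ and the prior means used there. With $\alpha_n=n^{-a}$, the posterior concentrates at the truncated $N(0,1)$ density for every $0<a<3$, and at the truncated $N(0,1/2)$ density for every $a>3$.

For priors of finite smoothness, the exponent in (11) is sharp. The proof is in Appendix 7.5.

**Theorem 4** *Under Assumptions 1 and 2, let $\mathcal H=H^s(D)$ with equivalent norms, $s>d/2$, and let $x_0\in H^s(D)$. If $n^{2(m+s)/d}\alpha_n\to0$, then $\|\hat x\|\to\infty$ in probability.*

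We do not describe the transition at the exponent $2(m+s)/d$ itself.

## 5 The case with a covariance computed from an independent sample

One might attribute the wrong limit to the finite rank of $\hat\Sigma_n$. We now show that it comes from using the same observations twice. The remedy is the one proposed by Altonji and Segal [2] for finitely many moments.

**Theorem 5** *Under Assumptions 1–4, let $p-x_0\in\mathcal H$. Suppose that $\alpha_n=O(n^{-1-\gamma})$ and that (11) holds. If $\hat\Sigma_n$ in (3) is computed from a second sample of size $n$ from $P$, independent of $\hat Y$, the posterior is consistent.*

Thus two covariance estimators with the same distribution lead to different limits for every sequence $\alpha_n$ covered by Theorem 3, provided $p$ is nonconstant and $p-x_0\in\mathcal H$. The proof is in Appendix 7.6.

## 6 The case with a parametric model

We return to the estimator (2). Let $\Theta$ be a compact subset of a Euclidean space, and let $\theta\mapsto p_\theta$ be continuous from $\Theta$ to $\mathcal X_1$. Let $\hat\theta$ be a measurable minimizer of $\|Kp_\theta-\hat Y\|_n^2$. This is GMM with a continuum of moments, weighted by the ridge inverse of their centered empirical covariance. Compactness takes the place of condition (11).

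**Theorem 6** *Under Assumptions 1 and 2, let $v_n\to v\in(0,\infty]$.*

*(i) If $\int\tau_vp_\theta^2$ has a unique minimizer $\bar\theta\in\Theta$, then $\hat\theta\to\bar\theta$ in probability.*

*(ii) Let $p_\theta\propto\exp(\theta\cdot f)$ be an identified exponential family with $f$ continuous on $D$, and let $p=p_{\theta_*}$. If $v=\infty$ and $\gamma\theta_*\in\Theta$, then $\hat\theta\to\gamma\theta_*$ in probability.*

**Proof:** The model is compact in $\mathcal X$, so $\sup_\theta\|p_\theta-S_hp_\theta\|\to0$. For each fixed $R$, Lemmas 2 and 3 and Proposition 1 give

$$\int\tau_{v,R}\,p_{\hat\theta}^2\le Q(p_{\hat\theta})+o_P(1)\le Q(p_{\bar\theta})+o_P(1)\le\int\tau_vp_{\bar\theta}^2+o_P(1).$$

Let $R\to\infty$. Compactness and uniqueness of the minimizer prove (i). In case (ii) we have $q_\infty=p_{\gamma\theta_*}$, so (9) shows that $\bar\theta=\gamma\theta_*$. ∎

In Example 1, the estimator in (ii) therefore converges to twice the true natural parameter whenever $n^3\alpha_n\to0$ and $2\theta_*\in\Theta$.

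## 7 Appendix

### 7.1 A sampling inequality

Let $B$ be a cube of side $r$ and let $u\in H^m(B)$. By the Poincaré and Sobolev inequalities, there is a polynomial $\pi$ of degree less than $m$ such that

$$\sup_B|u-\pi|\le Cr^{m-d/2}|u|_{m,B}.\tag{12}$$

Divide $B$ into $L^d$ equal subcubes. By equivalence of norms on polynomials, we can fix $L=L(m,d)$ so that every polynomial of degree less than $m$ oscillates by at most $\frac12\sup_B|\pi|$ on each subcube. For $j>0$, call $B$ *$j$-full* if each subcube contains at least $j$ observations. *Full* means $1$-full.

In each subcube of a $j$-full cube, select an observation at which $u^2$ is smallest. Then $\sup_B|\pi|$ is at most twice the maximum of $|\pi|$ over the selected points. With (12), this gives

$$\sup_Bu^2\le C\Big(j^{-1}\sum_{\xi_i\in B}u(\xi_i)^2+r^{2m-d}|u|_{m,B}^2\Big).$$

Write $a_B(u)=n^{-\gamma}|u|_{m,B}^2+v_nP_n(u^21_B)$ and $N=nr^d$. Integrating, we obtain

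$$\int_Bu^2\le C\Big(\frac N{jv_n}+N^\gamma\Big)a_B(u).\tag{13}$$

Let $c_0=\min p/(2L^d)$. By Chernoff's bound, $B$ is $c_0N$-full, and hence full, except with probability at most $Ce^{-cN}$.

Let $\mathcal A_n$ be the event that $D$ is full. Its probability tends to one. On $\mathcal A_n$, consider the dyadic cubes of volume at least $1/n$, and let $N(t)$ be $n$ times the volume of the smallest full one containing $t$. Put $N(t)=0$ outside $\mathcal A_n$.

The possible nonzero values are the numbers $N_i=n2^{-id}\ge1$, and $\mathbb P(N(t)>N_i)\le Ce^{-cN_i}$. So every moment of $N(t)$ is bounded uniformly in $t$ and $n$. On $\mathcal A_n$, we apply (13) with $j=1$ to the full cubes of each dyadic level and obtain

$$\int u(t)^2N(t)^{-\gamma-1}dt\le C(1+v_n^{-1})\,a(u)\sum_iN_i^{-1}\le C(1+v_n^{-1})\,a(u).$$

By the Cauchy–Schwarz inequality, on $\mathcal A_n$ and simultaneously for all $x\in\mathcal X$,

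$$E(x)\le C(1+v_n^{-1})\int x(t)^2N(t)^{\gamma+1}dt.\tag{14}$$

### 7.2 Proof of Lemma 3

Both quadratic forms in (8) are bounded by $C_R\|x\|^2$. Replacing $x$ by $S_hx$ changes each of them by at most $2C_R\|x\|\|x-S_hx\|$. We may therefore assume that $x$ is constant on blocks.

For a cell $B$, let $x_B$ be the value of $x$ on $B$, and let $Z_B$ be the observations in $B$, rescaled to $D$. The problem defining $E_R$ separates over the cells. Rescaling each cell to $D$ and multiplying the test function by $R_n^{2m}$ gives

$$E_R(x)=\sum_B|B|\,x_B^2\,X_B,\qquad X_B=R_n^{2m}\,T(Z_B,v_nR_n^{2m-d})\in[0,R^{2m}T_0].$$

It remains to show that the block averages of $X_B$ differ from those of $\tau_{v,R}$ by $o_P(1)$, uniformly over blocks.

First replace the sample by a Poisson process of intensity $np$. The $X_B$ are then independent. For $t\in B$, the intensity of $Z_B$ differs from the constant $R^dp(t)$ by $o(1)$, uniformly in $B$ and $t$. The laws of $Z_B$ and $\Pi_{R^dp(t)}$ are therefore uniformly close in total variation.

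The function $(\lambda,\kappa)\mapsto\mathbb E\,T(\Pi_\lambda,\kappa)$ is continuous on $(0,\infty)\times(0,\infty]$. Indeed, it is continuous in $\kappa$ by dominated convergence, and continuous in $\lambda$ uniformly in $\kappa$ by the same total variation comparison. Consequently, uniformly in $B$ and $t\in B$,

$$\mathbb EX_B=R^{2m}\,\mathbb E\,T(\Pi_{R^dp(t)},vR^{2m-d})+o(1)=\tau_{v,R}(t)+o(1).$$

By Hoeffding's inequality, the probability that some block average deviates from its mean by more than $\delta$ is at most $2n\exp(-c_R\delta^2\log^2n)$. We recover the original sample by conditioning the Poisson process to have $n$ points. This multiplies the bound by $O(\sqrt n)$, and the product still tends to zero. ∎

### 7.3 Proof of Proposition 1

*A cut-off estimate.* Suppose that $v_n\ge v_0>0$, and let $y$ be a fixed bounded function. We claim that, for $R\ge4^4$ and $n$ large, on $\mathcal A_n$,

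$$E(y)^{1/2}\le(1+CR^{-1/4})E_R(y)^{1/2}+\Delta,\qquad \mathbb E[1_{\mathcal A_n}\Delta^2]\le C\|y\|_\infty^2R^{-1/4},\tag{15}$$

where $C$ depends only on $v_0$, $p$, $m$ and $d$.

Take $n$ so large that $R_n\ge R/2$. Divide each cell into cubes of side $r=1/(k\lfloor R^{1/2}\rfloor)$, and call the cell *good* if all these cubes are full. Since $nr^d\ge(R^{1/2}/2)^d$, a cell fails to be good with probability at most $CR^{d/2}\exp(-cR^{d/2})$.

On each such cube $B$ of a good cell, (13) gives $n^{-\gamma}\int_Bu^2\le Cr^{2m}a_B(u)$. The interpolation inequality $|u|_{j,B}\le C(r^{-j}|u|_{0,B}+r^{m-j}|u|_{m,B})$ then gives

$$n^{-\gamma}|u|_{j,B}^2\le Cr^{2(m-j)}a_B(u),\qquad0\le j<m.$$

Put $w=R^{-1/4}/k$. Choose a smooth $\chi$ with values in $[0,1]$, supported in the interiors of the good cells, and equal to one at the points of a good cell whose distance from its boundary is at least $w$. We can require $|\partial^\beta\chi|\le Cw^{-|\beta|}$ for $|\beta|\le m$.

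For $u\in H^m(D)$ we have $\chi u\in\mathcal U_R$ and $P_n(\chi u)^2\le P_nu^2$. By Leibniz's rule and the last display,

$$a(\chi u)^{1/2}\le\Big(1+C\sum_{j<m}(r/w)^{m-j}\Big)a(u)^{1/2}\le(1+CR^{-1/4})\,a(u)^{1/2}.$$

Write $\int yu=\int y\chi u+\int y(1-\chi)u$ and take the supremum over $a(u)\le1$. This proves the first part of (15), with $\Delta^2=E(y(1-\chi))$.

To bound its expectation we use (14). The boundary layers form a deterministic set of volume at most $CR^{-1/4}$, and they contribute at most $C\|y\|_\infty^2R^{-1/4}$. By the Cauchy–Schwarz inequality and the moment bounds on $N(t)$, the cells that are not good contribute at most $C\|y\|_\infty^2R^{d/4}\exp(-cR^{d/2})$. This proves (15).

*Proof of (i).* The functions $\Phi_R$ do not depend on $p$, so we may take $p=y=1$. For $v\in[v_0,\infty]$, choose $v_n\ge v_0$ tending to $v$. We have $E_{R'}(1)\le E(1)$ for every $R'>0$. Lemma 3, (15) and Fatou's lemma give

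$$\Phi_{R'}(v)^{1/2}\le(1+CR^{-1/4})\Phi_R(v)^{1/2}+CR^{-1/8}.$$

Define $\Phi=\sup_{R'}\Phi_{R'}$. The choice $R=4^4$ shows that $\Phi$ is bounded on $[v_0,\infty]$. The same inequality then gives $0\le\Phi-\Phi_R\le CR^{-1/8}$ on this set. Each $\Phi_R$ is continuous by Section 7.2, so $\Phi$ is continuous. Finally $\Phi\ge\Phi_1\ge e^{-1}T_0$.

*Proof of (ii).* For bounded $y$, combine $E_R\le E$, Lemma 3 and (15). Let first $n$ and then $R$ tend to infinity, using Markov's inequality for $\Delta$. For general $y\in\mathcal X$, approximate by a bounded $y'$ and use the triangle inequality, since (14) gives $\mathbb E[1_{\mathcal A_n}E(y-y')]\le C\|y-y'\|^2$.

*Proof of (iii).* For $\omega\in\mathbb R^Z$, let

$$\Lambda(\omega)=\sup_{u\in H_0^m(D)}\Big\{2\int u-2\sum_{z\in Z}\omega_zu(z)-|u|_m^2\Big\}.$$

The inequality $-\kappa u(z)^2\le\omega_z^2/\kappa-2\omega_zu(z)$ gives $T(Z,\kappa)\le|\omega|^2/\kappa+\Lambda(\omega)$. If $u_*$ attains $T(Z,\kappa)$ and $\omega_z=\kappa u_*(z)$, then $u_*$ satisfies the first-order condition for $\Lambda(\omega)$, and equality holds. Thus

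$$\kappa T(Z,\kappa)=\min_\omega\{|\omega|^2+\kappa\Lambda(\omega)\},$$

which is concave in $\kappa$. It follows that $v\Phi_R(v)$ and its limit $\Psi$ are concave. Since $\Psi(v)\ge e^{-1}T_0v$, the function $\Psi$ tends to infinity, and a concave function with this property is strictly increasing.

Finally, take $p=y=1$ and $v_n=v$. The constant test function $u=1/v$ gives $E(1)\ge1/v$, so (ii) yields $\Psi(v)\ge1$. ∎

### 7.4 Proof of Theorem 1

Let $r$ be the largest of the numbers $1,\frac12,\frac14,\dots$ with $r^{2m}\le n\alpha_n$, and let $N=nr^d$. Then $v_nN^\gamma\le1$, and either $r=1$ or $v_nN^\gamma>4^{-m}$. Since $v_n\to0$, we have $N\to\infty$.

*The criterion at the true density.* We first prove that

$$\|Kp-\hat Y\|_n^2=O_P(r^{-d}).\tag{16}$$

By (6), the left side is at most $n\sup\{((P_n-P)u)^2:a(u)\le v_n\}$. Partition $D$ into cubes $B$ of side $r$. Let $G$ be the union of the $c_0N$-full ones, and let $G^c$ be its complement.

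Give $H^m(B)$ the squared norm $\|u\|_B^2=\int_Bu^2+r^{2m}|u|_{m,B}^2$. Let $\eta_B$ be the dual norm of $u\mapsto(P_n-P)(u1_B)$. By the Sobolev inequality, evaluation at a point has squared dual norm at most $Cr^{-d}$. Independence of the observations gives

$$\mathbb E\eta_B^2\le Cn^{-1}P(B)r^{-d}\le C/n.$$

For $B\subset G$, (13) gives $\|u\|_B^2\le Ca_B(u)/v_n$. Hence, uniformly over $a(u)\le v_n$,

$$((P_n-P)(u1_G))^2\le C\sum_B\eta_B^2=O_P(1/N).$$

On the complement, the Cauchy–Schwarz inequality and (14) give, on $\mathcal A_n$,

$$(P_n(u1_{G^c}))^2\le P_n(G^c),\qquad(P(u1_{G^c}))^2\le v_nE(p1_{G^c})\le C\int_{G^c}N(t)^{\gamma+1}dt.$$

Each cube belongs to $G^c$ with probability at most $Ce^{-cN}$. Also $\mathbb E[P_n(B)^2]\le Cr^{2d}$, and $N(t)$ has bounded moments. By the Cauchy–Schwarz inequality, both right sides have expectation at most $Ce^{-cN/2}$. Since $n/N=r^{-d}$, this proves (16).

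Put $z=\hat x-p$. From $J(\hat x)\le J(p)$, (16) and Assumption 4,

$$\|Kz\|_n^2+\|z\|_{H^s}^2=O_P(r^{-d}).\tag{17}$$

By passing to subsequences we may assume that $r$ is constant or that $r\to0$.

*Constant $r$.* Then $\|z\|_{H^s}=O_P(1)$ and $\|Kz\|^2\le(\alpha_n+C/n)\|Kz\|_n^2=o_P(1)$. Closed balls of $H^s$ are compact in $\mathcal X$ and $K$ is injective. Hence $\|z\|=o_P(1)$.

*Vanishing $r$.* Let $b=\max(r,h)$, so that $n\alpha_n\le(2b)^{2m}$. By Chernoff's bound, with probability tending to one every grid cube $B$ of side $b$ satisfies $P_n(B)\le Cb^d$.

Fix a smooth $\zeta$ supported in the interior of $D$, with $\int\zeta=1$. Let $\zeta_b$ be the function obtained by placing a dilated copy of $\zeta$ in each of these cubes, and take $\phi=\zeta_bS_bz$. Then

$$P_n\phi^2+n\alpha_n\|\phi\|_{\mathcal G}^2\le C\|S_bz\|^2,\qquad\int z\phi\ge\|S_bz\|^2-C\|S_bz\|\,\|z-S_bz\|.$$

By (6), $(\int z\phi)^2\le n^{-1}\|Kz\|_n^2\,(P_n\phi^2+n\alpha_n\|\phi\|_{\mathcal G}^2)$. Therefore

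$$\|S_bz\|\le Cn^{-1/2}\|Kz\|_n+C\|z-S_bz\|.$$

Using (5) with a small $\epsilon$, and then (17), we get

$$\|z\|^2\le C\big(n^{-1}\|Kz\|_n^2+b^{2s}\|z\|_{H^s}^2\big)=O_P\big(N^{-1}+r^{2s-d}+nh^{2s}\big).$$

This tends to zero because $N\to\infty$ and $2s>d$. Lemma 1 concludes. ∎

### 7.5 Proof of Theorem 4

Choose $b$ of the order of $\alpha_n^{1/(2m+2s)}$, with $1/b$ an integer. The hypothesis gives $nb^d\to0$ and $v_n\to\infty$. We construct a competitor made of narrow bumps at the observations.

Fix a nonzero smooth $\zeta\ge0$ supported in the interior of $D$. For $t\in D$, let $\pi_t$ be the polynomial of degree less than $m$ such that $\int\zeta\pi_t\pi=\pi(t)$ for all polynomials $\pi$ of degree less than $m$. Its coefficients are bounded uniformly in $t$.

Transport this construction to the grid cube of side $b$ containing $\xi_i$. We obtain a smooth $\rho_i$ supported in that cube, with $\int\rho_i\pi=\pi(\xi_i)$ for all such $\pi$ and $|\partial^\beta\rho_i|\le C_\beta b^{-d-|\beta|}$.

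Let $y=n^{-1}\sum_i\rho_i$ and $\sigma_n=\sum_BP_n(B)^2$, the sum being over the grid. Then $\mathbb E\sigma_n\le n^{-1}+Cb^d=O(1/n)$. We have

$$\|y\|_{H^s}^2\le Cb^{-2s-d}\sigma_n,\qquad\|Ky-\hat Y\|^2\le Cb^{2m-d}\sigma_n.$$

The first bound is immediate for integer orders and follows for $s$ by interpolation. The second follows from (12), which gives $|\int y\phi-P_n\phi|\le Cb^{m-d/2}\sum_BP_n(B)|\phi|_{m,B}$ for $\phi\in\mathcal G$.

Since $\|\cdot\|_n^2\le\alpha_n^{-1}\|\cdot\|^2$, we find $J(y)=O_P(1+n^{-1}\alpha_n^{-1}b^{2m-d})$. Hence

$$Q(\hat x)\le\frac{J(y)+n}{nv_n}=O_P\big(v_n^{-1}+(nb^d)^{\gamma-1}\big)=o_P(1).$$

Now fix $\epsilon>0$ and use the grid of side $1/\lceil(n/\epsilon^2)^{1/d}\rceil$. Its occupied cubes have total volume at most $\epsilon^2$. Take a smooth $\zeta_\epsilon$ supported in the interior of $D$ with $\|1-\zeta_\epsilon\|\le\epsilon$. Let $u$ be a dilated copy of $\zeta_\epsilon$ on each empty cube, and zero elsewhere.

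Then $\|1-u\|\le2\epsilon$, $P_nu^2=0$ and $n^{-\gamma}\|u\|_{\mathcal G}^2\le C_\epsilon$. By (7), $(\int\hat xu)^2\le C_\epsilon Q(\hat x)=o_P(1)$. With Lemma 2 (iii),

$$1\le\Big|1-\int\hat x\Big|+\Big|\int\hat xu\Big|+2\epsilon\|\hat x\|\le o_P(1)+(2\epsilon+o(1))\|\hat x\|.$$

As $\epsilon$ is arbitrary, $\|\hat x\|\to\infty$ in probability. ∎

### 7.6 Proof of Theorem 5

In this proof $P_n$, $a$, $E_R$ and $\|\cdot\|_n$ refer to the second sample. We may assume that $v_n\to v\in(0,\infty]$. Formula (3) gives the standard identities

$$V=(I-AK)\Omega_0(I-AK)^*+A(\alpha_nI+\hat\Sigma_n)A^*,\qquad\hat x-p=-(I-AK)(p-x_0)+AU,\tag{18}$$

where $U=\hat Y-Kp$. The first term of the error has squared norm at most $\|p-x_0\|_{\mathcal H}^2\operatorname{tr}V$, which tends to zero by Lemma 1. Given the second sample, the expectation of $\|AU\|^2$ is $\operatorname{tr}(A\Sigma_nA^*)$, where $\Sigma_n$ is the true covariance of $U$.

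With probability tending to one, all the blocks are full. Then (13) gives $\|u\|^2\le C(\log n)^{2\gamma}a(u)$ on $H^m(D)$. For $u=K^*\psi-P_nK^*\psi$ we have

$$\langle\Sigma_n\psi,\psi\rangle\le Cn^{-1}\|u\|^2,\qquad a(u)\le nv_n\langle(\alpha_nI+\hat\Sigma_n)\psi,\psi\rangle.$$

Together with (18), these bounds give $\operatorname{tr}(A\Sigma_nA^*)\le Cv_n(\log n)^{2\gamma}\operatorname{tr}V$.

It remains to bound $\operatorname{tr}V$. Apply Lemma 2 (ii) and (8) with $R=1$, and then (5). Since $nv_nh^{2s}\to0$, with probability tending to one

$$\|z\|_{\mathcal H}^2+\|Kz\|_n^2\ge c\big(\|z\|_{H^s}^2+nv_n\|z\|^2\big)\qquad\text{for all }z\in\mathcal H.$$

The left side is the squared norm of the Reproducing Kernel Hilbert Space of $V$. The singular values of the embedding $H^s(D)\subset L^2(D)$ are of order $j^{-s/d}$ [5]. The min–max principle therefore gives

$$\operatorname{tr}V\le C\sum_{j\ge1}(j^{2s/d}+nv_n)^{-1}\le C(nv_n)^{d/(2s)-1}.$$

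By (11), with probability tending to one,

$$\operatorname{tr}(A\Sigma_nA^*)\le C(\log n)^{2\gamma}n^{-1}(nv_n)^{d/(2s)}\le C(\log n)^{2\gamma}n^{-\varepsilon d/(2s)}.$$

The conditional Markov inequality gives $\|AU\|=o_P(1)$, and Lemma 1 concludes. ∎
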